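\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathbb{H}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DA}{\mathcal{D}(A)}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A Short Proof of the Frequency Theorem\\ with an Unbounded Cost Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
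We give a short proof of M.M.~Anikushin's Frequency Theorem for linear control systems in Hilbert spaces whose quadratic cost is bounded only in the graph norm of the generator. If the system is $L_2$-controllable and the integral cost extends continuously to nonsmooth processes, the theorem derives from a strict frequency inequality a unique optimal process and a quadratic Lyapunov-like functional. We also prove its second form, where controllability of the given system is replaced by resolvent bounds and assumptions on an extended system. The main step is to average processes in time, after which the ordinary Plancherel theorem applies. This makes the Parseval-type hypothesis of the original statements superfluous. For neutral delay equations, under spectral conditions on the linear part, we check the remaining hypotheses by an energy identity and the formula for the resolvent. Neither the theory of pointwise measurement operators nor the structural Cauchy formula is needed.
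\end{abstract}

\tableofcontents

\section{Introduction}

We first fix the setting, which is that of M.M.~Anikushin \cite{A}, and state the theorems. Earlier work is discussed afterwards. All spaces are complex, and $\cL(\EE;\mathbb{F})$ stands for the bounded linear operators from $\EE$ to $\mathbb{F}$. By a \emph{Hermitian form} we mean the quadratic form of a symmetric sesquilinear form, the latter being linear in its first argument.

Let $A$ generate a $C_0$-semigroup $G(t)$ in a Hilbert space $\HH$. Its domain $\DA$ is a Hilbert space with the graph norm. Given a Hilbert space $\Xi$ and $B\in\cL(\Xi;\HH)$, consider the \emph{control system}
\begin{equation}\label{eq:sys}
\dot v(t)=Av(t)+B\xi(t).
\end{equation}
We call $z=(v,\xi)$ a \emph{solution pair} on $[0,T]$ if $\xi\in L_2(0,T;\Xi)$ and
\begin{equation}\label{eq:mild}
v(t)=G(t)v(0)+\int_0^tG(t-s)B\xi(s)\,ds\quad\text{for }t\in[0,T].
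\end{equation}
The pair is \emph{classical} if $v(0)\in\DA$ and $\xi$ is of class $C^1$. In this case $v\in C^1([0,T];\HH)\cap C([0,T];\DA)$, and $v$ is the only function of this class that satisfies \eqref{eq:sys} and has the given initial value (see Chapter I in \cite{Krein}, in particular Theorem 6.5).

Fix a Banach space $\EE_0$ and a Hilbert space $\WW$ with continuous inclusions
\[
\DA\subset\EE_0\subset\HH\quad\text{and}\quad\DA\subset\WW\subset\HH .
\]
Put $\cN(v,\xi):=|v|^2_{\WW}+|\xi|_\Xi^2$ and $\cZ:=L_2(0,\infty;\WW\times\Xi)$. A \emph{process through} $v_0$ is an element $z=(v,\xi)\in\cZ$ that is a solution pair on every $[0,T]$ and has $v(0)=v_0$. The set of such processes is denoted by $\fM_{v_0}$. The pair $(A,B)$ is $(L_2,\WW)$-\emph{controllable in} $\EE_0$ if $\fM_{v_0}\neq\emptyset$ for each $v_0\in\EE_0$.

Let $\cZ_0$ be the space of processes with $v(0)\in\EE_0$, and let $\cZ_0^T$ be the space of solution pairs on $[0,T]$ with $v(0)\in\EE_0$. We set
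\[
\|z\|_{\cZ_0}:=\|v(0)\|_{\EE_0}+\|z\|_{\cZ},\qquad
\|z\|_{\cZ_0^T}:=\|v(0)\|_{\EE_0}+\|z\|_{L_2(0,T;\WW\times\Xi)}.
\]

The running cost is a bounded Hermitian form $\cF$ on $\DA\times\Xi$, possibly indefinite. In general it cannot be evaluated along a nonclassical pair, so its integral is given a meaning by the following assumption.
\begin{description}
\item[(QF)] For each $T>0$ the norm $\|\cdot\|_{\cZ_0^T}$ is finite on $\cZ_0^T$, and there is a bounded Hermitian form $\cJ^T$ on $\cZ_0^T$ such that
\[
\cJ^T(z)=\int_0^T\cF(z(t))\,dt\quad\text{for classical }z.
\]
Moreover, $\cJ(z):=\lim_{T\to\infty}\cJ^T(z)$ exists for each $z\in\cZ_0$, and $|\cJ(z)|\le c\|z\|^2_{\cZ_0}$ with $c$ independent of $z$.
\end{description}
Here $\cJ^T$ is applied to a process by restricting the process to $[0,T]$. Condition (QF) persists if we add to $\cF$ a Hermitian form bounded on $\WW\times\Xi$, since its ordinary integral can be added to $\cJ^T$.

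\begin{remark}
In \cite{A} the norm of $\cZ_0^T$ is written with $|v(0)|_\WW$ in place of $\|v(0)\|_{\EE_0}$. That norm is defined when $\EE_0\subset\WW$, and this inclusion is then continuous by the Closed Graph Theorem. Hence the assumption made in \cite{A} implies the one above.
\end{remark}

We say that $(v,\xi)\in\DA\times\Xi$ is \emph{harmonic} if $i\omega v=Av+B\xi$ for some $\omega\in\RR$. With $R(\omega):=(i\omega I-A)^{-1}$, define
\[
\alpha_1:=\inf_{z\in\fM_0}\frac{\cJ(z)}{\|z\|^2_\cZ},\qquad
\alpha_2:=\inf_{(v,\xi)\text{ harmonic}}\frac{\cF(v,\xi)}{\cN(v,\xi)},\qquad
\alpha_3:=\inf_{\omega\in\RR,\ \xi\in\Xi}\frac{\cF(R(\omega)B\xi,\xi)}{|\xi|^2_\Xi}.
\]
Zero vectors are excluded and $\inf\emptyset=+\infty$. The value $\alpha_3$ is called \emph{well-defined} if $A$ has no spectrum on $i\RR$ and $\sup_\omega\|R(\omega)B\|_{\cL(\Xi;\WW)}<\infty$.

Let $\EE_0^*$ be the space of bounded linear functionals on $\EE_0$, with scalars acting by $(\lambda f)(v)=\overline\lambda f(v)$, and write $\langle v,f\rangle:=f(v)$. An operator $P\in\cL(\EE_0;\EE_0^*)$ is \emph{symmetric} if $\langle v,Pw\rangle=\overline{\langle w,Pv\rangle}$ for all $v,w\in\EE_0$. Put $V(v):=\langle v,Pv\rangle$. For $\delta\in\RR$, we say that $P$ satisfies the \emph{Lyapunov inequality with margin} $\delta$ if
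\begin{equation}\label{eq:lyap}
V(v(T))-V(v(0))+\cJ^T(z)\ge\delta\int_0^T\cN(z(t))\,dt
\end{equation}
for all $T>0$ and all $z=(v,\xi)\in\cZ_0^T$ with $v\in C([0,T];\EE_0)$.

\begin{theorem}\label{th:1}
Suppose that $(A,B)$ is $(L_2,\WW)$-controllable in $\EE_0$ and that {\rm(QF)} holds.
\begin{enumerate}
\item[1)] If $\alpha_1>0$, then for each $v_0\in\EE_0$ the functional $\cJ$ has exactly one minimum point $Uv_0$ on $\fM_{v_0}$, and $U\in\cL(\EE_0;\cZ_0)$. There is a symmetric $P\in\cL(\EE_0;\EE_0^*)$ with $\langle v_0,Pv_0\rangle=\cJ(Uv_0)$ for all $v_0\in\EE_0$, and it satisfies the Lyapunov inequality with margin $0$.
\item[2)] We have $\alpha_1=\alpha_2$. If $\alpha_3$ is well-defined, then $\alpha_2>0$ if and only if $\alpha_3>0$.
\end{enumerate}
\end{theorem}

The second theorem does not require $(A,B)$ to be controllable. It involves the \emph{extended pair} $(A,\widehat B)$, where $\widehat B(\xi,\eta):=B\xi+\eta$ for $(\xi,\eta)\in\Xi\times\WW$, and the following condition.
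\begin{description}
\item[(RES)] There is a Banach space $\EE$ with continuous inclusions $\DA\subset\EE\subset\WW$ such that $\cF$ is defined and bounded on $\EE\times\Xi$. The operator $A$ has no spectrum on $i\RR$, and the norms $\|R(\omega)\|_{\cL(\WW;\EE)}$ and $\|R(\omega)B\|_{\cL(\Xi;\EE)}$ are bounded over $\omega\in\RR$.
\end{description}

\begin{theorem}\label{th:2}
Suppose that {\rm(RES)} holds, and that $(A,\widehat B)$ is $(L_2,\WW)$-controllable in $\EE_0$ and satisfies {\rm(QF)} with the form $\widehat\cF(v,\xi,\eta):=\cF(v,\xi)$. Define $\cJ^T$ for $(A,B)$ by setting $\eta=0$. Then the following statements about $(A,B)$ and $\cF$ are equivalent:
\begin{enumerate}
\item[1)] $\alpha_2>0$;
\item[2)] some symmetric $P\in\cL(\EE_0;\EE_0^*)$ satisfies the Lyapunov inequality with a positive margin;
\item[3)] $\alpha_3>0$.
\end{enumerate}
\end{theorem}

These are Theorems 1.1 and 1.2 of \cite{A}, with two differences. The equality $\alpha_1=\alpha_2$ takes the place of the equivalence of $\alpha_1>0$ and $\alpha_2>0$. More importantly, we do not assume the following hypothesis, which \cite{A} imposes on $(A,B)$ in the first theorem and on $(A,\widehat B)$ in the second.
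\begin{description}
\item[(FT)] If $z\in\fM_0$ is continued by zero to $t<0$ and $\hat z$ is its Fourier transform, then $\cJ(z)=\int_\RR\cF(\hat z(\omega))\,d\omega$.
\end{description}

The variational approach to such theorems in Hilbert spaces goes back to A.L.~Likhtarnikov and V.A.~Yakubovich \cite{LY76,LY77}; see also J.-Cl.~Louis and D.~Wexler \cite{LW} and, for semilinear parabolic equations, \cite{Apar}. For the finite-dimensional relations between optimal cost, dissipation and frequency inequalities, see J.C.~Willems \cite{Willems} and T.~Damm and B.~Jacob \cite{DJ}. The extension of the control space is an idea of A.V.~Proskurnikov \cite{Pr}. A different approach, through stable Lagrange subspaces of a Hamiltonian system, is developed in \cite{Asa} under a dichotomy assumption. We know of no proof of the two theorems in the above generality other than that in \cite{A}.

We keep the variational scheme and Proskurnikov's extension. The proof becomes simpler in four places.

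First, a time average of a process through zero is again such a process, and the equation itself puts this average in $L_2(0,\infty;\DA\times\Xi)$, where the cost is bounded. So the Plancherel theorem applies directly. This replaces both (FT) and the lemma from \cite{LW} on Fourier transforms of mild solutions used in \cite{A}. The saving is largest for delay equations. There \cite{A} verifies (QF) and (FT) by means of four families of function spaces (Section 3 of that paper) and a structural Cauchy formula (Theorem 4.1 of that paper). Without (FT), one energy estimate for classical solutions does the job. We note that the February 2021 preprint version of \cite{A} derives the Parseval identity by truncation in time, but for a special class of forms and assuming that solutions are continuous in the space where the form is bounded.

Second, the optimal processes are exactly the $\cJ$-orthogonal complement of $\fM_0$ in $\cZ_0$. This gives $U$ and $P$ at once, without the auxiliary operators of Lemmas 2.2--2.4 in \cite{A}.

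Third, the necessity of the frequency inequality follows by substituting a harmonic oscillation into \eqref{eq:lyap}, as is customary in finite dimensions. Thus the lemma on differentiability of solutions in the graph norm (Lemma 2.6 in \cite{A}, also used in \cite{Apar}) is not needed.

Fourth, Theorem \ref{th:2} is reduced to Theorem \ref{th:1} by a single estimate, in which the additional control enters with a small factor. This is a rescaling of the penalty used in \cite{Pr,A}. A similar small enlargement of a system appears in the proof of the strict bounded real lemma by I.R.~Petersen, B.D.O.~Anderson and E.A.~Jonckheere \cite{PAJ}; see also \cite{BGH}.

Section \ref{sec:proof} contains the complete proofs of both theorems. Beyond the facts on semigroups recalled above, they use only standard mollifiers and the Riesz, Bounded Inverse and Plancherel theorems. Section \ref{sec:delay}, which is not needed for these proofs, checks the hypotheses for neutral delay equations. In Section \ref{sec:disc} we show that (FT) follows from the other assumptions and indicate which parts of \cite{A} we do not treat.

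\section{The regulator problem and Lyapunov-like functionals}\label{sec:proof}

\subsection{Averaging of processes}

Fix a nonnegative $\rho\in C_c^\infty(0,1)$ with integral $1$. Continue $z=(v,\xi)\in\cZ_0$ by zero to $t<0$ and, for $\varepsilon\ne0$ of either sign, put
\[
z_\varepsilon(t)=(v_\varepsilon(t),\xi_\varepsilon(t)):=\int_0^1\rho(s)z(t+\varepsilon s)\,ds\quad\text{for }t\in\RR.
\]
By the usual properties of mollifiers, $z_\varepsilon$ is smooth, $z_\varepsilon$ and $\dot z_\varepsilon$ belong to $L_2(\RR;\WW\times\Xi)$, and $z_\varepsilon\to z$ in this space as $\varepsilon\to0$. We write $(S_az)(t):=z(a+t)$, where $t\ge0$.

\begin{lemma}\label{lem:av}
Let $z\in\cZ_0$ and $a\ge0$, and suppose that $a+\varepsilon\ge0$ or $v(0)=0$. Then $S_az_\varepsilon$ is a classical process and belongs to $L_2(0,\infty;\DA\times\Xi)$.
\end{lemma}
\begin{proof}
In either case the shifts $S_{a+\varepsilon s}z$, where $0<s<1$, satisfy \eqref{eq:mild}. By the Fubini theorem, so does their average $S_az_\varepsilon$. Hence for $t\ge a$ and $h>0$ we have
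\[
\frac{G(h)-I}{h}\,v_\varepsilon(t)=\frac{v_\varepsilon(t+h)-v_\varepsilon(t)}{h}-\frac1h\int_0^hG(h-s)B\xi_\varepsilon(t+s)\,ds.
\]
Letting $h\to0$ gives $v_\varepsilon(t)\in\DA$ and $Av_\varepsilon(t)=\dot v_\varepsilon(t)-B\xi_\varepsilon(t)$. The right-hand side is square integrable in $\HH$.
\end{proof}

We draw two consequences. The second is evident when $\cJ$ is an ordinary integral and is used without comment in \cite{A}. We prove it because (QF) defines $\cJ$ only by continuity.

\begin{lemma}\label{lem:J}
Let {\rm(QF)} hold. Then
\begin{enumerate}
\item[1)] $\alpha_1\ge\alpha_2$;
\item[2)] $\cJ(z)=\cJ^T(z)+\cJ(S_Tz)$ for every $z\in\cZ_0$ with $v\in C([0,T];\EE_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $z\in\fM_0$ and $\varepsilon<0$. Then $z_\varepsilon$ vanishes for $t\le0$. By Lemma \ref{lem:av}, it belongs to $L_2(\RR;\DA\times\Xi)$ and satisfies \eqref{eq:sys} on $\RR$. The Fourier transform commutes with bounded operators, so $i\omega\hat v_\varepsilon(\omega)=A\hat v_\varepsilon(\omega)+B\hat\xi_\varepsilon(\omega)$. Thus $\hat z_\varepsilon(\omega)$ is harmonic for almost all $\omega$. Since $\cF$ is bounded on the Hilbert space $\DA\times\Xi$, the Plancherel theorem gives, for each real $\lambda\le\alpha_2$,
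\begin{equation}\label{eq:planch}
\cJ(S_0z_\varepsilon)=\int_\RR\cF(z_\varepsilon(t))\,dt=\int_\RR\cF(\hat z_\varepsilon(\omega))\,d\omega\ge\lambda\int_\RR\cN(\hat z_\varepsilon(\omega))\,d\omega=\lambda\|S_0z_\varepsilon\|_\cZ^2.
\end{equation}
As $v_\varepsilon(0)=0$, we have $S_0z_\varepsilon\to z$ in $\cZ_0$ when $\varepsilon\to0-$. Therefore $\cJ(z)\ge\lambda\|z\|^2_\cZ$.

2) With $b:=T/2$ we claim that
\[
\cJ(S_0z)-\cJ^T(S_0z)=\cJ(S_bz)-\cJ^b(S_bz)=\cJ(S_Tz).
\]
By Lemma \ref{lem:av}, the first equality holds for $z_\varepsilon$ with $0<\varepsilon<b$, and the second holds for $z_\varepsilon$ with $-b<\varepsilon<0$, because each side is then $\int_T^\infty\cF(z_\varepsilon(t))\,dt$. Continuity of $v$ on $[0,T]$ gives $v_\varepsilon(a)\to v(a)$ in $\EE_0$ for $a\in\{0,b\}$ as $\varepsilon\to0+$, and for $a\in\{b,T\}$ as $\varepsilon\to0-$. In these cases $S_az_\varepsilon\to S_az$ in $\cZ_0$, so both equalities pass to the limit.
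\end{proof}

\subsection{Proof of Theorem \ref{th:1}}

The next lemma does not use controllability and serves for both theorems.

\begin{lemma}\label{lem:harm}
\begin{enumerate}
\item[1)] If {\rm(QF)} holds and a symmetric $P$ satisfies the Lyapunov inequality with margin $\delta$, then $\alpha_2\ge\delta$.
\item[2)] If $\alpha_3$ is well-defined, then $\alpha_2>0$ if and only if $\alpha_3>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) If $i\omega v_0=Av_0+B\xi_0$, then $z(t)=e^{i\omega t}(v_0,\xi_0)$ is a classical pair along which $V$ is constant. For this pair \eqref{eq:lyap} reads $T\cF(v_0,\xi_0)\ge\delta T\cN(v_0,\xi_0)$.

2) The harmonic pairs are exactly the pairs $(R(\omega)B\xi,\xi)$. On them $|\xi|_\Xi^2\le\cN\le c|\xi|_\Xi^2$ with $c$ independent of $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
1) The map $z\mapsto(v(0),z)$ identifies $\cZ_0$ with a subspace of $\EE_0\times\cZ$, which is closed because \eqref{eq:mild} is preserved under limits. So $\cZ_0$ is a Banach space. The evaluation $\pi z:=v(0)$ belongs to $\cL(\cZ_0;\EE_0)$ and has kernel $\fM_0$. It is surjective by controllability.

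By (QF) and polarization, $\cJ(z)=[z,z]$ for a bounded symmetric sesquilinear form $[\cdot,\cdot]$ on $\cZ_0$. Consider the closed subspace
\[
\fM_0^\perp:=\{z\in\cZ_0:\ [h,z]=0\text{ for all }h\in\fM_0\}.
\]
Since $\alpha_1>0$, the form $[\cdot,\cdot]$ makes $\fM_0$ a Hilbert space with an equivalent norm. By the Riesz theorem, for each $z\in\cZ_0$ there is a unique $z'\in\fM_0$ with $[h,z]=[h,z']$ for all $h\in\fM_0$. This means that $\cZ_0=\fM_0\oplus\fM_0^\perp$. Hence $\pi\colon\fM_0^\perp\to\EE_0$ is a bounded bijection of Banach spaces, and its inverse $U$ is bounded. We have $\fM_{v_0}=Uv_0+\fM_0$ and
\[
\cJ(Uv_0+h)=\cJ(Uv_0)+\cJ(h)>\cJ(Uv_0)\quad\text{for }0\ne h\in\fM_0.
\]
So $Uv_0$ is the unique minimum point, and $\langle v,Pw\rangle:=[Uv,Uw]$ defines the required symmetric operator.

Now let $z\in\cZ_0^T$ with $v\in C([0,T];\EE_0)$. Continue $z$ past the time $T$ by the process $Uv(T)$. This gives $\widetilde z\in\fM_{v(0)}$, and item 2) of Lemma \ref{lem:J} yields
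\[
V(v(0))\le\cJ(\widetilde z)=\cJ^T(z)+V(v(T)).
\]

2) For any real $\delta<\alpha_1$, item 1) applies to the form $\cF-\delta\cN$. Consequently,
\begin{equation}\label{eq:margin}
\text{for each real $\delta<\alpha_1$, some symmetric $P$ satisfies \eqref{eq:lyap} with margin $\delta$.}
\end{equation}
Item 1) of Lemma \ref{lem:harm} now gives $\alpha_2\ge\alpha_1$, and Lemma \ref{lem:J} gives the opposite inequality. The statement about $\alpha_3$ is item 2) of Lemma \ref{lem:harm}.
\end{proof}

\subsection{Proof of Theorem \ref{th:2}}

\begin{proof}[Proof of Theorem \ref{th:2}]
By (RES), $\alpha_3$ is well-defined. So Lemma \ref{lem:harm} shows that 2) implies 1) and that 1) implies 3).

Assume 3). For $0<\kappa\le1$ consider the pair $(A,\widehat B)$ with the form
\[
\cF_\kappa(v,\xi,\eta):=\cF(v,\xi)+\kappa^{-2}|\eta|_\WW^2,
\]
which again satisfies (QF). Write $\eta=\kappa\zeta$. By (RES), the operators $\xi\mapsto(R(\omega)B\xi,\xi)$ and $\zeta\mapsto(R(\omega)\zeta,0)$ are bounded into $\EE\times\Xi$ uniformly in $\omega$, and $\cF$ is bounded on that space. Expanding $\cF$, we obtain a constant $c$, independent of $\omega$ and $\kappa$, such that
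\begin{align*}
\cF_\kappa\big(R(\omega)\widehat B(\xi,\eta),\xi,\eta\big)
&=\cF\big(R(\omega)B\xi+\kappa R(\omega)\zeta,\xi\big)+|\zeta|_\WW^2\\
&\ge\big(\min\{\alpha_3,1\}-c\kappa\big)\big(|\xi|_\Xi^2+|\zeta|_\WW^2\big).
\end{align*}
Fix $\kappa$ so small that the first factor is positive. Since $|\zeta|_\WW\ge|\eta|_\WW$, the value $\alpha_3$ of the extended problem is positive. It is well-defined by (RES). By Theorem \ref{th:1}, the value $\alpha_1$ of the extended problem is positive too, so \eqref{eq:margin} provides an operator $P$ with a positive margin for that problem. Setting $\eta=0$ in its Lyapunov inequality gives 2).
\end{proof}

\section{Applications to neutral delay equations}\label{sec:delay}

Let $\tau>0$, $\EE:=C([-\tau,0];\CC^n)$ and $x_t(\theta):=x(t+\theta)$. Consider the equation
\[
\frac{d}{dt}Dx_t=\widetilde Ax_t+\widetilde B\xi(t),\qquad D\phi:=\phi(0)+D_0\phi,
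\]
where $D_0,\widetilde A\in\cL(\EE;\CC^n)$ and $\widetilde B$ is an $(n\times m)$-matrix. We assume throughout that the matrix-valued measure representing $D_0$ has no atom at $0$.

Put $\HH:=\CC^n\times L_2(-\tau,0;\CC^n)$ and $\Xi:=\CC^m$, and embed $\EE$ into $\HH$ by $\phi\mapsto(D\phi,\phi)$. Define
\[
A(D\phi,\phi):=(\widetilde A\phi,\phi')\ \text{ for }\phi\in W^{1,2}(-\tau,0;\CC^n),\qquad B\xi:=(\widetilde B\xi,0).
\]
By Theorem 2.3 of J.A.~Burns, T.L.~Herdman and H.W.~Stech \cite{BHS}, $A$ generates a $C_0$-semigroup $G(t)$ in $\HH$. The inclusions $\DA\subset\EE\subset\HH$ are continuous. We take $\cF(v,\xi):=\cG(Cv,\xi)$, where $C\in\cL(\EE;\CC^r)$ and $\cG$ is a Hermitian form on $\CC^r\times\CC^m$. Finally, with $e_p(\theta):=e^{p\theta}I_n$, put
\[
d(p):=De_p,\qquad\Delta(p):=p\,d(p)-\widetilde Ae_p,\qquad a_D:=\sup\{\re p:\ \det d(p)=0\},
\]
where $\sup\emptyset=-\infty$.

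\begin{theorem}\label{th:delay}
Let $\nu\in\RR$ be such that $-\nu>a_D$ and $\det\Delta(p)\neq0$ on the line $\re p=-\nu$. Then the pair $(A+\nu I,B)$ and the form $\cF$ satisfy all the hypotheses of Theorem \ref{th:2} with $\EE_0=\WW=\HH$.
\end{theorem}

The verification of (QF) below is the usual energy estimate for a transport equation. For neutral systems with delayed outputs in product spaces, see also D.~Salamon \cite{Salamon}. Estimates of characteristic functions on vertical lines are classical as well; see Chapter 12 in J.K.~Hale \cite{Hale}. The controllability argument and the resolvent formula are as in \cite{A}.

\begin{proof}
The extended system is $\dot v=(A+\nu I)v+B\xi+\eta$.

\emph{Controllability.} For large $\varkappa$, the functions $v(t)=e^{-\varkappa t}G(t)v_0$, $\xi=0$ and $\eta=-(\varkappa+\nu)v$ form a process through any given $v_0\in\HH$.

\emph{Condition} (QF). Take a classical solution on $[0,T]$ and write $v=(D\phi,\phi)$. Then $\phi\in C^1([0,T];L_2)\cap C([0,T];W^{1,2})$ and $\partial_\theta\phi=\partial_t\phi-g$, where $g$ is the second component of $\nu v+\eta$. Put $N(\theta):=\int_0^T|\phi(t,\theta)|^2dt$. For $\theta_1<\theta_2$, integration of $\partial_\theta|\phi|^2$ gives
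\[
N(\theta_2)-N(\theta_1)=\int_{\theta_1}^{\theta_2}\big(|\phi(T,\theta)|^2-|\phi(0,\theta)|^2\big)\,d\theta-2\re\int_0^T\!\!\int_{\theta_1}^{\theta_2}(g,\phi)\,d\theta\,dt.
\]
This bounds the oscillation of $N$, while the mean of $N$ over $[-\tau,0]$ is at most $\tau^{-1}\int_0^T|v|_\HH^2\,dt$. Further, $C$ is given by a matrix-valued measure, so there is a finite positive measure $\mu$ on $[-\tau,0]$ with $|C\psi|^2\le\int|\psi|^2d\mu$ for all $\psi\in\EE$. Therefore
\begin{equation}\label{eq:trace}
\int_0^T|Cv|^2dt\le\int N\,d\mu\le c\Big(|v(0)|_\HH^2+|v(T)|_\HH^2+\int_0^T\big(|v|_\HH^2+|\eta|_\HH^2\big)\,dt\Big),
\end{equation}
where $c$ does not depend on $T$.

By \eqref{eq:mild}, classical solutions are dense in the space $\cZ_0^T$ of the extended system, and $v(T)$ depends continuously on the solution. Hence $(v,\xi,\eta)\mapsto Cv$ extends to a bounded operator from $\cZ_0^T$ to $L_2(0,T;\CC^r)$. These extensions satisfy \eqref{eq:trace} and agree under restriction to shorter intervals. Put $\cJ^T:=\int_0^T\cG(Cv,\xi)\,dt$. Every process has $\liminf_{T\to\infty}|v(T)|_\HH=0$, so \eqref{eq:trace} bounds $\|Cv\|_{L_2(0,\infty;\CC^r)}$ by a constant times the norm of the process in $\cZ_0$. This proves (QF).

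\emph{Condition} (RES). The matrix $d(p)$ is bounded on each right half-plane. We claim that $d(p)^{-1}$ is bounded on the line $\re p=-\nu$. Otherwise $\det d(-\nu+i\omega_k)\to0$ for some real $\omega_k$. The functions $p\mapsto\det d(p+i\omega_k)$ are locally uniformly bounded and have no zeros in the half-plane $\re p>a_D$. By the theorems of Montel and Hurwitz, a subsequence tends to $0$ throughout this half-plane. This is impossible, since $D_0$ has no atom at $0$ and so $d(p)\to I_n$ as $\re p\to+\infty$, uniformly in $\operatorname{Im}p$.

On the line $\re p=-\nu$ the matrix $\Delta(p)=p\,d(p)+O(1)$ is invertible. So the claim shows that $(1+|p|)\Delta(p)^{-1}$ is bounded there. The equation $(pI-A)(D\phi,\phi)=(y,f)$ has the unique solution
\[
\phi=e_p\Delta(p)^{-1}\big(y+\widetilde A\psi-pD\psi\big)+\psi,\qquad\text{where }\psi(\theta):=\int_\theta^0e^{p(\theta-s)}f(s)\,ds.
\]
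Since $\|\psi\|_\EE\le\sqrt\tau\,e^{|\nu|\tau}\|f\|_{L_2}$, the operators $(pI-A)^{-1}$ are bounded in $\cL(\HH;\EE)$ uniformly on the line. As $B\in\cL(\Xi;\HH)$ and $\cF$ is bounded on $\EE\times\Xi$, we obtain (RES) for $(A+\nu I,B)$.
\end{proof}

\section{Discussion}\label{sec:disc}

Under the hypotheses of Theorem \ref{th:1}, condition (FT) holds automatically. Indeed, the equality $\alpha_1=\alpha_2$, applied to $\cF$ and to $-\cF$, gives $|\cF|\le c\,\cN$ on harmonic pairs, with $c$ from (QF). For $z\in\fM_0$ we have $\hat z_\varepsilon(\omega)=\chi(\varepsilon\omega)\hat z(\omega)$, where $\chi(\omega):=\int_0^1\rho(s)e^{i\omega s}ds$ is continuous and $|\chi|\le\chi(0)=1$. Taking $\varepsilon=-1/k$ for $k=1,2,\ldots$, we see that $\hat z(\omega)$ is harmonic for almost all $\omega$. Dominated convergence in the first two equalities of \eqref{eq:planch} then yields (FT).

For delay equations with real coefficients that satisfy the frequency inequality of Theorem 4.3 in \cite{A}, we may apply Theorems \ref{th:delay} and \ref{th:2} to $-\cF$ and restrict $-V$ to real vectors. This gives the inequality for the linear system from which that theorem on nonlinear equations is deduced. The assumption of \cite{A} that $D_0$ has no singular part is not used for this step. The later steps are the well-posedness of the nonlinear equation, the determination of the signs of $V$ from an exponential dichotomy and the construction of inertial manifolds. They lie outside the Frequency Theorem, and we have not reproved them.

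\end{document}
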